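\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\tpb}{\theta_{\mathcal{P},B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Q}[1]{\textup{(Q$_{#1}$)}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\lin}{span}
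\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[Limits of first-order stability criteria]{Limits of first-order stability criteria for regularized least-squares problems: cone reducibility and hardness in the piecewise linear-quadratic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For least-squares problems with a convex regularizer whose conjugate is $\cC^2$-cone reducible, Lipschitz stability is known to be equivalent to a first-order condition. We determine how far this hypothesis reaches among convex piecewise linear-quadratic (PLQ) functions, and we prove a lower bound on what can be done without it. We first show that a convex PLQ function is $\cC^2$-cone reducible at a point if and only if an explicit linear system, built from its pieces and its domain, is solvable at all nearby points. The reduction can then be chosen of class $\cC^{2,1}$. Examples show that it cannot always be chosen $\cC^3$, that solvability at the reference point is not enough, and that a separable sum of reducible functions need not be reducible. We then turn to PLQ penalties composed with linear maps. For these, deciding single-valued Lipschitz dependence on the measurement vector is coNP-complete, already for the squared $\ell_1$ norm at a unique solution, and deciding cone reducibility of the conjugate is coNP-hard. This gives a negative answer to a question of Smulansky, Hoheisel and Nghia and corrects two of their statements on this class.
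\end{abstract}

\maketitle

\section{Introduction}

How the solutions of an optimization problem react to changes in its data is a classical question, see \cite{BS,RW}. It has recently been studied in detail for the LASSO \cite{BBH} and, more generally, for problems of the form
\begin{equation}\label{eq:LS}
\min_{x\in\R^n}\ \frac12\|Ax-b\|^2+\lambda r(x),
\end{equation}
where $\lambda>0$ and $r$ is closed, proper and convex. Write $S(A,b,\lambda)$ for the solution set, let $\bar x\in S(\bar A,\bar b,\bar\lambda)$, and put $\bar v:=-\bar\lambda^{-1}\bar A^T(\bar A\bar x-\bar b)$. If the conjugate $r^*$ is \emph{$\cC^2$-cone reducible} at $\bar v$, then by a theorem of Cui, Hoheisel, Nghia and Sun \cite{CHNS}, $S$ is single-valued and Lipschitz around $(\bar A,\bar b,\bar\lambda)$ exactly when
\begin{equation}\label{eq:FO}
\ker\bar A\cap\para\partial r^*(\bar v)=\{0\}.
\end{equation}
Under the same hypothesis, Smulansky, Hoheisel and Nghia \cite{SHN} identified the subspace in \eqref{eq:FO} with the kernel of the generalized Hessian:
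\begin{equation}\label{eq:ker}
\ker\partial^2r(\bar x|\bar v)=\para\partial r^*(\bar v).
\end{equation}
They also exhibited a convex \emph{piecewise linear-quadratic (PLQ)} function that is not cone reducible. They asked \cite[Section 6, iii)]{SHN} whether $r^*$ is always cone reducible when $r$ is a PLQ penalty composed with a linear map,
\begin{equation}\label{eq:pen}
r=\tpb\circ M,\qquad \tpb(z):=\sup_{y\in\pol}\Big\{\ip yz-\frac12\ip y{By}\Big\},
\end{equation}
with $\pol$ a nonempty polyhedron and $B$ symmetric positive semidefinite.

\subsection{Contributions}
We ask how far this theory can be carried into the PLQ class. The answer has three parts.
\medskip

\noindent
I) We characterize the $\cC^2$-cone reducible convex PLQ functions $f$ (Theorem \ref{thm:main}). Let $f_j$ be the quadratic pieces of $f$ at an interior point $v$ of its domain, and let $a_j:=\nabla f_j(v)$. Consider the linear system
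\[
\big\langle (a_j,-1),\,H(d,\ip{a_j}d)\big\rangle=\tfrac12\ip{\nabla^2f_j\,d}d\quad\text{for all $j$ and all $d\in\R^n$}
\]
in the coefficients of a homogeneous quadratic map $H:\R^{n+1}\to\R^{n+1}$. At boundary points, the facets of the domain contribute further equations. We prove that $f$ is $\cC^2$-cone reducible at $\bar v$ if and only if the system is solvable at all $v\in\dom f$ near $\bar v$, and that $f$ is then $\cC^{2,1}$-cone reducible.
\medskip

\noindent
II) We show that this characterization is sharp in three respects. It is not enough to test $v=\bar v$, the class $\cC^{2,1}$ cannot be replaced by $\cC^3$, and the pieces cannot be allowed to be cubic (Examples \ref{ex:sum}, \ref{ex:polygon} and \ref{ex:cubic}). We also find that cone reducibility of functions is not preserved by separable sums. At an interior point of a planar domain, up to five pieces with distinct gradients always give a reducible function, while six need not.
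\medskip

\noindent
III) For $\rank M\ge2$, we show that the question of \cite{SHN} has a positive answer for all $\pol$ precisely when $\ker M^T\subseteq\ker B$, and that the same condition governs \eqref{eq:ker} (Proposition \ref{prop:BM}). Without this condition, deciding whether $b\mapsto S(\bar A,b,\bar\lambda)$ is single-valued and Lipschitz around $\bar b$ is coNP-complete, even if $B$ has rank one, the solution is unique and \eqref{eq:FO} holds (Theorem \ref{thm:hard}). So, unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time replaces \eqref{eq:FO} on the class \eqref{eq:pen}. Recognizing the members of this class with a reducible conjugate is coNP-hard as well (Theorem \ref{thm:hardred}). Our examples also show that \cite[Theorems 5.12 and 5.13]{SHN} do not hold as stated (Remark \ref{rem:corr}).

\subsection{Related work}
Cone reducibility is usually verified by writing down a reduction, as for polyhedra and the semidefinite cone \cite[Section 3.4.4]{BS}, or by calculus rules for products and preimages \cite{Sh}. It is well known to force the curvature (``sigma'') term to be quadratic in the direction and linear in the multiplier \cite[Section 3.4.4]{BS}. The necessity half of Theorem \ref{thm:main} is the PLQ form of that fact. The converse is, to our knowledge, new. Its proof uses ideas from Whitney's extension theorem \cite[Chapter VI]{Stein} and Mather's criterion for a curve to lie in a group orbit \cite[Lemma 3.1]{Mather}. General extension problems with pointwise linear constraints are treated by Fefferman and Luli \cite{FL}.

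On the stability side, unions of parallel subspaces appear in the second-order calculus of PLQ functions of Mordukhovich and Rockafellar \cite{MR}, on which \cite[Example 5.9]{SHN} rests. Since \cite{SHN}, Nghia, Pham, Vo and Vu \cite{NPVV} have treated uniqueness and isolated calmness for PLQ penalties. Yang, Yao and Zhang \cite{YYZ} have given sufficient conditions for Hausdorff Lipschitz stability, again using cone reducibility.

As for complexity, Coxson \cite{Cox} proved that recognizing P-matrices is coNP-complete, which concerns complementarity problems without monotonicity. Li, Liu and You \cite{LLY} proved that computing the Lipschitz constant of a multiparametric quadratic program is APX-hard. Theorem \ref{thm:hard} concerns the qualitative question of whether a convex problem is Lipschitz stable at one given point.

\subsection{Organization}
Section \ref{sec:prelim} collects background. Section \ref{sec:char} proves the characterization, and Section \ref{sec:ex} applies it to examples. The lower bounds are in Section \ref{sec:hard}, and Section \ref{sec:final} lists open questions.
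\medskip

\noindent
{\em Notation:} We put $N:=n+1$ and write $\B$ for the closed unit ball. For a convex set $C$, we denote by $\para C$ its parallel subspace, by $T_C$ and $N_C$ its tangent and normal cones, and by $\Pi_C$ the projection onto it. The distance to a set $X$ is $d(\cdot,X)$. A \emph{quadratic map} has homogeneous quadratic components, and $\cC^{2,1}$ means $\cC^2$ with locally Lipschitz second derivative. We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ with $c$ independent of the point in question; $c$ may depend on the order of a derivative. We write $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from variational analysis}
A closed convex set $\Omega\subseteq\R^N$ is \emph{$\cC^2$-cone reducible} at $\bar y\in\Omega$ if it coincides near $\bar y$ with $h_0^{-1}(K_0)$, where $K_0$ is a pointed closed convex cone and $h_0$ is a $\cC^2$ map with $h_0(\bar y)=0$ and $Dh_0(\bar y)$ surjective. A function $f$ is $\cC^2$-cone reducible at $\bar v$ if $\epi f$ is so at $(\bar v,f(\bar v))$. Other smoothness classes are treated in the same way.

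We call a map $h$ into $\R^N$ a \emph{straightening} of $\Omega$ at $\bar y$ if $h(\bar y)=0$, $Dh(\bar y)=I$, and, for $y$ near $\bar y$,
\[
y\in\Omega\iff h(y)\in T_\Omega(\bar y).
\]

\begin{lemma}\label{lem:normal}
The set $\Omega$ is $\cC^2$-cone reducible at $\bar y$ if and only if it has a $\cC^2$ straightening there. This property is the same in $\R^N$ as in the affine hull of $\Omega$. Both statements also hold for $\cC^{2,1}$ and $\cC^3$.
\end{lemma}

\begin{proof}
Let $\bar y=0$. Given $h_0$ and $K_0$, let $E$ be a right inverse of $D_0:=Dh_0(0)$, and put $h(y):=Eh_0(y)+(I-ED_0)y$. Then $Dh(0)=I$ and $D_0h=h_0$. So $\Omega$ is locally the preimage under $h$ of the cone $D_0^{-1}(K_0)$, which is therefore $T_\Omega(0)$. Conversely, compose a straightening with the quotient map by the lineality space of $T_\Omega(0)$.

Let $L:=\lin\Omega$. If $h$ is a straightening in $\R^N$, then $\Pi_L\circ h|_L$ is a local diffeomorphism of $L$ that agrees with $h$ on $\Omega$, hence a straightening in $L$. For the converse, take the product with the identity of $L^\perp$.
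\end{proof}

The set $\ker\partial^2r(\bar x|\bar v)$ consists of all $w$ such that $(0,-w)$ is a limiting normal to $\gph\partial r$ at $(\bar x,\bar v)$. It is outer semicontinuous in $(\bar x,\bar v)$.

\begin{theorem}[{\cite[Theorem 4.6]{SHN}}]\label{thm:SHN}
Let $r$ be closed, proper and convex, and let $\bar v\in\partial r(\bar x)$. If $r^*$ is twice epi-differentiable at $\bar v$, then $\para\partial r^*(\bar v)\subseteq\ker\partial^2r(\bar x|\bar v)$. If $r^*$ is $\cC^2$-cone reducible at $\bar v$, then \eqref{eq:ker} holds.
\end{theorem}

\subsection{Piecewise linear-quadratic functions}\label{sec:plq}
A proper function $f$ on $\R^n$ is PLQ if $\dom f$ is a finite union of polyhedra on each of which $f$ is a polynomial of degree at most two. A convex PLQ function has a polyhedral domain, is continuous on it, is twice epi-differentiable, and has a PLQ conjugate \cite[10.21, 11.14, 13.9]{RW}. By Lemma \ref{lem:normal} we may work in the affine hull of $\dom f$, and we always do so when we speak of pieces. The polyhedra may then be taken full-dimensional.

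The \emph{pieces} of $f$ at $v\in\dom f$ are the distinct polynomials $f_j$ attached to the polyhedra that contain $v$. The \emph{active constraints} at $v$ are the following functions on $\R^N$:
\begin{itemize}
\item $g_j(u,\tau):=f_j(u)-\tau$, for each piece $f_j$ at $v$;
\item $g_j(u,\tau):=\ell_j(u)$, for each facet inequality $\ell_j\le0$ of $\dom f$ that is tight at $v$.
\end{itemize}
We index them by $J(v)$ and put $\nu_j(v):=\nabla g_j(v,f(v))$.

Suppose $f$ is convex and $f(0)=0$, and abbreviate $J:=J(0)$ and $\nu_j:=\nu_j(0)$. Near the origin, $f=p+q$. Here $p=f'(0;\cdot)$ is polyhedral and sublinear with domain $C:=T_{\dom f}(0)$, and $q:C\to\R$ is continuous and equal to a quadratic form on each of finitely many polyhedral cones covering $C$. The tangent cone to the epigraph is
\[
K:=\epi p=\{d\mid \ip{\nu_j}d\le0,\ j\in J\},
\]
and each $K_j:=K\cap\nu_j^\perp$ is a facet of $K$. The cones $C_j:=\{v\in C\mid p(v)=\ip{\nabla f_j(0)}v\}$ and their faces form the \emph{normal fan} of $\partial f(0)$.

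\subsection{Auxiliary facts}
We use three standard facts.
\begin{itemize}
\item[(F1)] For polyhedral cones $G,G'$ we have $d(y,G\cap G')\lesssim d(y,G')$ for $y\in G$ \cite{Hof}.
\item[(F2)] If $X\subseteq\R^N$ is nonempty and closed and $\rho:=d(\cdot,X)$, there is a $\cC^\infty$ function $\tilde\rho$ on $\R^N\setminus X$ with $\tilde\rho\asymp\rho$ and $\|D^i\tilde\rho\|\lesssim\rho^{1-i}$ for all $i$ \cite[Chapter VI, Theorem 2]{Stein}.
\item[(F3)] The pseudoinverse $\cT^\dagger$ of a smooth matrix function $\cT$ of constant rank is smooth.
\end{itemize}

\section{A second-order characterization of cone reducibility}\label{sec:char}

Throughout this section, $f$ is a proper convex PLQ function.

\begin{definition}
Condition \Q{v} holds at $v\in\dom f$ if there is a quadratic map $H:\R^N\to\R^N$ with
\begin{equation}\label{eq:Q}
\ip{\nu_j(v)}{H(d)}=\tfrac12\ip{\nabla^2g_j\,d}d\qquad\text{for all $j\in J(v)$ and $d\perp\nu_j(v)$.}
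\end{equation}
\end{definition}

Condition \Q{v} is automatic if the vectors $\nu_j(v)$ are linearly independent. It forces distinct pieces at $v$ to have distinct gradients there, because \eqref{eq:Q} determines the Hessian of a piece from its gradient.

\begin{lemma}[Necessity]\label{lem:nec}
If $f$ is $\cC^2$-cone reducible at $\bar v$, then \Q{v} holds for all $v\in\dom f$ near $\bar v$.
\end{lemma}

\begin{proof}
The cone $K$ is polyhedral, so near each of its points it is a translated cone. Hence $f$ is $\cC^2$-cone reducible at all nearby points of its domain, and it suffices to prove \Q{\bar v}. Let $\bar v=0$ and $f(0)=0$, and let $h(y)=y+H(y)+o(\|y\|^2)$ be a straightening.

Fix $j\in J$. If $j$ is a piece, put $y(t):=(tw,f_j(tw))$, with $w$ interior to a cone on which $f=f_j$ near $0$. Otherwise put $y(t):=td$ with $d\in\ri K_j$. In both cases $y(t)$ lies in $\{g_j=0\}$ and on the boundary of $\epi f$ for small $t>0$, and $d:=y'(0)$ ranges over a relatively open subset of $\ri K_j$. The point $h(y(t))/t$ is on the boundary of $K$ and tends to $d$, so it eventually lies in $\nu_j^\perp$. Thus
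\[
0=\ip{\nu_j}{h(y(t))}-g_j(y(t))=t^2\Big(\ip{\nu_j}{H(d)}-\tfrac12\ip{\nabla^2g_j\,d}d\Big)+o(t^2).
\]
The polynomial in parentheses vanishes on an open subset of $\nu_j^\perp$, hence on all of it.
\end{proof}

For the converse, the maps $H$ at different points must be merged into one $\cC^2$ map. We let $\bar v=0$ and $f(0)=0$, and until Theorem \ref{thm:main} we assume:
\begin{itemize}
\item[(A)] Condition \Q{0} holds, and for each cone $\sigma$ of the normal fan of $\partial f(0)$, condition \Q{v} holds for almost every small $v\in\sigma$.
\end{itemize}
Here ``almost every'' refers to Lebesgue measure on $\lin\sigma$.

\subsection{The curved faces of the epigraph}
By \Q{0}, the pieces at $0$ have distinct gradients. So $f=f_j$ on all of $C_j$ near $0$, and the facets $K_j$ are distinct. The map
\[
\Psi(v,\tau):=\big(v,\tau+q(\Pi_Cv)\big)
\]
is a locally bi-Lipschitz homeomorphism of $\R^N$, and $\Psi-\mathrm{id}$ has Lipschitz constant $O(\varepsilon)$ on $\varepsilon\B$. Near $0$ we have $\Psi(K)=\epi f$. Put $F_j:=\Psi(K_j)$.

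Let $G\neq K$ be a nonempty face of $K$, and let $J_G:=\{j\mid G\subseteq K_j\}$. We choose coordinates along $\Psi(G)$.
\begin{itemize}
\item If $J_G$ contains a piece $i$, we call $G$ a \emph{graph face}. It is the graph of $p$ over a cone $\sigma$ of the normal fan. Put $L:=\lin\sigma\subseteq\R^n$, $Z:=L^\perp\times\R$, $\psi(s):=(s,f_i(s))$ and $O:=\ri\sigma$. Note that $J(s)=J_G$ for small $s\in O$.
\item Otherwise we call $G$ \emph{vertical}. Put $L:=\lin G\subseteq\R^N$, $Z:=L^\perp$, $\psi(s):=s$ and $O:=\Psi(\ri G)$.
\end{itemize}
In both cases $O$ is open in $L$, and $\psi$ maps $O$ onto $\Psi(\ri G)$ and its closure onto $\Psi(G)$. The map $(s,z)\mapsto\psi(s)+z$ is a diffeomorphism of $L\times Z$ onto $\R^N$. We have $\R^N=\lin G\oplus Z$, and we let $\pi$ be the projection onto $Z$ along $\lin G$. Thus $\ip{\nu_j}{\pi y}=\ip{\nu_j}y$ for $j\in J_G$.

For $j\in J_G$, the hypersurface $\{g_j=0\}$ is parametrized by $(s,w)\mapsto\psi(s)+\gamma_j(s,w)$ on $L\times W_j$, where
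\[
\begin{array}{lll}
W_j:=L^\perp, & \gamma_j(s,w):=(w,f_j(s+w)-f_j(s)) & \text{if $j$ is a piece,}\\[2pt]
W_j:=Z\cap\nu_j^\perp, & \gamma_j(s,w):=w & \text{otherwise.}
\end{array}
\]
For small $(s,w)$ we have $\|\gamma_j(s,w)\|\asymp\|w\|$.

The next lemma says that the normals keep their linear type along a face.

\begin{lemma}\label{lem:orbit}
Let $G$ be a graph face. For almost every small $s\in O$ there is an invertible matrix $\Gamma$ such that $\Gamma\nu_j$ is a positive multiple of $\nu_j(s)$ for all $j\in J_G$.
\end{lemma}

\begin{proof}
By (A) and Fubini's theorem, we may take $s$ such that \Q{ts} holds for almost every $t\in[0,1]$. Put $m_j(t):=\nu_j(ts)$ and $e(t):=\frac d{dt}\psi(ts)$. For $j\in J_G$ we have $e\perp m_j$ and $\dot m_j=\nabla^2g_j\,e$. Differentiating \eqref{eq:Q} at $e$ within $m_j^\perp$ shows that $\dot m_j-DH(e)^Tm_j$ is a multiple of $m_j$. So for almost every $t$, the tuple $\dot m$ lies in the range of
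\[
\cR_t:\R^{N\times N}\times\R^{J_G}\to(\R^N)^{J_G},\qquad \cR_t(\Lambda,c):=\big(\Lambda m_j(t)+c_jm_j(t)\big)_j.
\]

We claim that $\cR_t$ has constant rank on $[0,1]$ if $s$ is small. First, for every face $G'$ with $G\subseteq G'\ne K$,
\begin{equation}\label{eq:rank}
\dim\lin\{m_j(t)\mid j\in J_{G'}\}=N-\dim G'.
\end{equation}
Indeed, equality holds at $t=0$, which gives ``$\ge$''. For ``$\le$'', note that these $g_j$ vanish on a manifold of dimension $\dim G'$ containing $\Psi(G')\ni\psi(ts)$.

Given $c$, there is a $\Lambda$ with $(\Lambda,c)\in\ker\cR_t$ exactly when the subspaces $\lin\{m_j(t)\mid j\in I\}$, with $I$ running over the level sets of $c$, form a direct sum. By \eqref{eq:rank}, these $\Lambda$ then form an affine space of dimension $N\dim G$. Suppose the sum is direct at $t=0$, and let $I$ be a level set. Fix $d_0\in\operatorname{int}K$. By directness there is a $d$ with
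\[
\ip{\nu_j}d=0\quad(j\in I),\qquad \ip{\nu_j}d=\ip{\nu_j}{d_0}<0\quad(j\in J_G\setminus I).
\]
Moving slightly from a point of $\ri G$ in direction $d$ shows that $I=J_{G'}$ for a face $G'\supseteq G$. By \eqref{eq:rank}, the sum is then direct for every $t$. Hence $\dim\ker\cR_t\ge\dim\ker\cR_0$, and the claim follows from lower semicontinuity of the rank.

By (F3), $(\Lambda,c)(t):=\cR_t^\dagger\dot m(t)$ is continuous on $[0,1]$, and so $\dot m_j=\Lambda m_j+c_jm_j$ for all $t$. Let $\dot\Gamma=\Lambda\Gamma$ with $\Gamma(0)=I$. Then $m_j(t)=\exp(\int_0^tc_j)\,\Gamma(t)\nu_j$, and $\Gamma(1)$ is the required matrix.
\end{proof}

Let $\mathcal U$ be the space of polynomial maps $Z\to\R^N$ of degree at most two. For $(s,\delta)\in L\times\R$ define a linear map $\cT(s,\delta)$ on $\mathcal U$ by
\[
\cT(s,\delta)u:=\Big(\mathrm j^2\big[w\mapsto\big\langle\nu_j,\,u\big(\delta^{-1}\gamma_j(s,\delta w)\big)\big\rangle\big]\Big)_{j\in J_G},
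\]
where $\mathrm j^2$ denotes the Taylor polynomial of degree two at the origin. It measures, at scale $\delta$, how far $u$ is from sending the curved facets into the hyperplanes $\nu_j^\perp$. Since $\gamma_j(s,0)=0$, it is polynomial in $(s,\delta)$, also at $\delta=0$. By rescaling, its rank is the same for all $\delta\ne0$.

\begin{lemma}\label{lem:rank}
For every nonempty face $G\ne K$, the map $\cT(s,\delta)$ has constant rank near $(0,0)$.
\end{lemma}

\begin{proof}
For vertical faces $\cT$ is constant, so let $G$ be a graph face. Rank is lower semicontinuous and minors are polynomials. It therefore suffices to prove $\rank\cT(s,1)\le\rank\cT(0,0)$ for almost every small $s\in O$. Take $\Gamma$ from Lemma \ref{lem:orbit} and $H$ from \Q{s}, and define $\kappa:Z\to Z$ by
\[
\kappa(z):=\pi\Gamma^T(z+H(z)).
\]
If $D\kappa(0)z=0$, then $z\perp\nu_j(s)$ for all $j\in J_G$. This forces $z=0$ when $s=0$, hence also when $s$ is small. So $\kappa$ is a local diffeomorphism at $0$.

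For $z=\gamma_j(s,w)$ we have $\ip{\nu_j(s)}z=-\frac12\ip{\nabla^2g_j\,z}z$. In particular, $z$ is within $O(\|z\|^2)$ of $\nu_j(s)^\perp$. Now \eqref{eq:Q} gives $\ip{\nu_j(s)}{z+H(z)}=O(\|z\|^3)$, that is,
\begin{equation}\label{eq:kappa}
\ip{\nu_j}{\kappa(\gamma_j(s,w))}=O(\|w\|^3).
\end{equation}
If $u\in\ker\cT(0,0)$, the polynomial $\ip{\nu_j}{u(z)}$ vanishes on $Z\cap\nu_j^\perp$, so it is divisible by $\ip{\nu_j}z$. By \eqref{eq:kappa}, $\mathrm j^2(u\circ\kappa)\in\ker\cT(s,1)$. The linear map $u\mapsto\mathrm j^2(u\circ\kappa)$ is injective, which gives the inequality.
\end{proof}

\subsection{Construction of the reduction}
We now flatten the facets, working upward through the dimensions of the faces. Lemma \ref{lem:rank} keeps each correction as small as the error it removes.

\begin{proposition}\label{prop:h}
Under \textup{(A)} there is a $\cC^{2,1}$ map $h$ near $0$ with $h(0)=0$, $Dh(0)=I$, and $\ip{\nu_j}h=0$ on $F_j$ for every $j\in J$.
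\end{proposition}

\begin{proof}
We work in a neighborhood of $0$ that is shrunk finitely many times. Let $G_0$ be the lineality space of $K$ and $k_0:=\dim G_0$. For $k_0\le k\le n$, let $X_k$ be the union of the sets $\Psi(G)$ with $\dim G\le k$, and let $\rho_k:=d(\cdot,X_k)$. By induction on $k$ we construct a $\cC^{2,1}$ map $h$ with $h(0)=0$ and $Dh(0)=I$ that is $\cC^\infty$ off $X_k$ and satisfies
\begin{align}
\|D^ih\|&\lesssim\rho_k^{3-i} &&\text{off $X_k$, for all $i\ge3$,}\label{eq:I1}\\
|\ip{\nu_j}h|&\lesssim\rho_k^3 &&\text{on $F_j$, for all $j\in J$.}\label{eq:I2}
\end{align}
Since $F_j\subseteq X_n$, the case $k=n$ proves the proposition.
\smallskip

\noindent\emph{Step 1: the case $k=k_0$.}
Use the coordinates of the graph face $G_0$, for which $J_{G_0}=J$ and $O=L$. Take $H$ from \Q{0}. The derivation of \eqref{eq:kappa}, with $s=0$ and $\Gamma=I$, shows that $\kappa(z):=z+\pi H(z)$ lies in $\ker\cT(0,1)$. Let $u_s$ be the orthogonal projection of $\kappa$ onto $\ker\cT(s,1)$. It is smooth in $s$ by Lemma \ref{lem:rank} and (F3). Since $u_s(0)\perp\nu_j$ for all $j$, we have $\pi u_s(0)=0$. Hence
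\[
h(\psi(s)+z):=(s,p(s))+\pi u_s(z)
\]
is a $\cC^\infty$ map with $h(0)=0$ and $Dh(0)=I$. On $F_j$ we have $|\ip{\nu_j}h|\lesssim\|z\|^3\lesssim\rho_{k_0}^3$. So \eqref{eq:I1} and \eqref{eq:I2} hold.
\smallskip

\noindent\emph{Step 2: tubes around the $k$-dimensional faces.}
Suppose $h$ has been constructed for $k-1$. Put $\rho:=\rho_{k-1}$ and take $\tilde\rho$ from (F2). For a face $G$ of dimension $k$ and $s\in O$, let $\delta(s):=\tilde\rho(\psi(s))$, so that $\|D^i\delta\|\lesssim\delta^{1-i}$. Define
\[
U_G:=\{\psi(s)+z\mid s\in O,\ z\in Z,\ \|z\|\le\varepsilon\delta(s)\}.
\]
If a face $G'$ does not contain $G$, then $\dim(G\cap G')<k$. So (F1) and the bi-Lipschitz property of $\Psi$ give $d(\psi(s),\Psi(G'))\gtrsim\delta(s)$. We may therefore fix $\varepsilon>0$ so small that:
\begin{itemize}
\item $\rho\asymp\delta(s)$ on $U_G$, and the tubes $U_G$ are pairwise disjoint;
\item $U_G$ does not meet $F_j$ for $j\notin J_G$;
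\item for $j\in J_G$, we have $\rho\asymp\delta(s)$ at all points of $\{g_j=0\}$ whose parameters lie in the ball $V_s:=(s,0)+\varepsilon\delta(s)\B\subseteq L\times W_j$.
\end{itemize}
\smallskip

\noindent\emph{Step 3: the size of the error.}
For $j\in J_G$ put $e_j(s,w):=\ip{\nu_j}{h(\psi(s)+\gamma_j(s,w))}$. By \eqref{eq:I1} and the chain rule,
\begin{equation}\label{eq:e}
\|D^ie_j\|\lesssim\delta(s)^{3-i}\quad\text{on }V_s
\end{equation}
for $i\ge3$. We claim that this also holds for $i=0,1,2$.

Near $0$, the facet $F_j$ is a convex set with nonempty interior in a smooth chart of $\{g_j=0\}$. Indeed, it is either the graph of $f_j$ over $C_j$, or the intersection of $\epi f$ with a vertical hyperplane. Since $\psi(s)\in F_j$, the ball $V_s$ contains a ball of radius $\asymp\delta(s)$ that parametrizes points of $F_j$. There $|e_j|\lesssim\delta(s)^3$ by \eqref{eq:I2}. By \eqref{eq:e} with $i=3$, the second-order Taylor polynomial of $e_j$ at $(s,0)$ obeys the same bound on that ball. Rescaling by $\delta(s)$ and using the equivalence of norms on polynomials of degree at most two proves the claim.
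\smallskip

\noindent\emph{Step 4: the correction.}
Let $E(s):=(\mathrm j^2[w\mapsto e_j(s,\delta(s)w)])_{j\in J_G}$. By \eqref{eq:e}, $\|D^iE\|\lesssim\delta^{3-i}$ for all $i\ge0$. Moreover, $E(s)$ lies in the range of $\cT(s,\delta(s))$, since it is the image of $\mathrm j^2[z\mapsto h(\psi(s)+\delta(s)z)]$. By Lemma \ref{lem:rank} and (F3), the polynomial $u_s:=\cT(s,\delta(s))^\dagger E(s)$ satisfies
\begin{equation}\label{eq:u}
\cT(s,\delta(s))u_s=E(s),\qquad\|D_s^iu_s\|\lesssim\delta(s)^{3-i}\quad(i\ge0).
\end{equation}
Let $\eta$ be a smooth function on $Z$, supported in the open unit ball and equal to $1$ on $\frac12\B$. Set
\[
\Delta_G(\psi(s)+z):=\eta\Big(\frac z{\varepsilon\delta(s)}\Big)\,u_s\Big(\frac z{\delta(s)}\Big)\quad\text{on }U_G,
\]
and $\Delta_G:=0$ elsewhere. The set $U_G\cup X_{k-1}$ is closed, so $\Delta_G$ is $\cC^\infty$ off $X_{k-1}$. By \eqref{eq:u}, $\|D^i\Delta_G\|\lesssim\rho^{3-i}$ there for all $i\ge0$. Hence $\Delta_G$ is $\cC^{2,1}$ and vanishes on $X_{k-1}$ together with its first two derivatives. Put $\hat h:=h-\sum_{\dim G=k}\Delta_G$. Then $\hat h(0)=0$ and $D\hat h(0)=I$. Since $\rho_k\le\rho$, the map $\hat h$ satisfies \eqref{eq:I1} for $k$.
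\smallskip

\noindent\emph{Step 5: the new error.}
Let $y\in F_j$, and let $\varepsilon'>0$ be a small constant. If $\rho_k(y)\ge\varepsilon'\rho(y)$, then $|\ip{\nu_j}{\hat h(y)}|\lesssim\rho(y)^3\lesssim\rho_k(y)^3$.

Otherwise, a point of $X_k$ nearest to $y$ has the form $\psi(s')$ with $s'\in O$, for some $G$ of dimension $k$. Write $y=\psi(s)+z$, so that $\|s-s'\|+\|z\|\lesssim\rho_k(y)$. The map $\psi$ sends the boundary of $O$ into $X_{k-1}$. For $\varepsilon'$ small, it follows that $s\in O$ and $\|z\|\le\frac12\varepsilon\delta(s)$. By Step 2, $j\in J_G$, and so $z=\gamma_j(s,w)$ with $\|w\|\le\|z\|$. Therefore
\[
\ip{\nu_j}{\hat h(y)}=e_j(s,w)-\big\langle\nu_j,\,u_s\big(\gamma_j(s,w)/\delta(s)\big)\big\rangle.
\]
By \eqref{eq:e} and \eqref{eq:u}, the right side, as a function of $w$, has zero second-order Taylor polynomial at $0$ and uniformly bounded third derivatives for $\|w\|\le\varepsilon\delta(s)$. Its absolute value is thus $\lesssim\|w\|^3\lesssim\rho_k(y)^3$. This is \eqref{eq:I2} for $\hat h$ and $k$.
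\end{proof}

We can now prove the characterization.

\begin{theorem}[Cone reducibility of convex PLQ functions]\label{thm:main}
Let $f$ be a proper convex PLQ function and $\bar v\in\dom f$. The following are equivalent:
\begin{itemize}
\item[(a)] $f$ is $\cC^2$-cone reducible at $\bar v$.
\item[(b)] \Q{v} holds for all $v\in\dom f$ near $\bar v$.
\item[(c)] \Q{\bar v} holds, and for each cone $\sigma$ of the normal fan of $\partial f(\bar v)$, \Q{v} holds for almost every $v\in\bar v+\sigma$ near $\bar v$.
\item[(d)] $f$ is $\cC^{2,1}$-cone reducible at $\bar v$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:nec} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a) are clear. Assume (c) with $\bar v=0$ and $f(0)=0$. Take $h$ from Proposition \ref{prop:h} and put $\Phi:=h\circ\Psi$. Near $0$, the map $\Phi$ sends $K_j$ into $\nu_j^\perp$, and $\Phi-\mathrm{id}$ has an arbitrarily small Lipschitz constant $\varepsilon$. We show that $y\in K$ if and only if $\Phi(y)\in K$.

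Let $y\in K$. Comparing $y$ with $\Pi_{K_j}y$, and using $d(y,K_j)\lesssim-\ip{\nu_j}y$ from (F1), we get
\[
\ip{\nu_j}{\Phi(y)}\le\ip{\nu_j}y+\varepsilon\|\nu_j\|\,d(y,K_j)\le0\qquad(j\in J).
\]
Now let $y\notin K$, $y_0:=\Pi_Ky$ and $\nu:=y-y_0$. Then $\nu$ is a nonnegative combination of those $\nu_j$ with $y_0\in K_j$. Hence $\ip\nu{\Phi(y_0)}=0$ and $\ip\nu{\Phi(y)}\ge(1-\varepsilon)\|\nu\|^2>0$, so $\Phi(y)\notin K$.

Thus $h$ is a straightening of $\epi f$, and (d) follows from Lemma \ref{lem:normal}.
\end{proof}

\begin{remark}
On $\bar v+\ri\sigma$, the linear system \eqref{eq:Q} has coefficients that are polynomial in $v$. It is therefore solvable for almost all $v$ or for almost none. So (c) amounts to one linear system at $\bar v$ and one at a generic point of each cone.
\end{remark}

\section{Examples and sharpness}\label{sec:ex}

\subsection{The $\ell_1$ norm with pairwise interactions}
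Let $R$ be a symmetric positive semidefinite matrix with nonnegative entries, and let $|v|$ be the vector of absolute values of $v$. Then
\begin{equation}\label{eq:pair}
f(v):=\|v\|_1+\tfrac12|v|^TR|v|
\end{equation}
is convex and PLQ. The second term is a pairwise elastic net penalty \cite{Lor}.

\begin{proposition}\label{prop:pair}
The function \eqref{eq:pair} satisfies \Q{0} if and only if there is $\alpha\in\R^n$ with $R_{ik}=\alpha_i+\alpha_k$ for all $i\ne k$. It is $\cC^2$-cone reducible at $0$ if and only if, in addition, $n\le4$ or at least $n-1$ of the $\alpha_i$ are equal.
\end{proposition}

\begin{proof}
Call a symmetric array \emph{additive} on an index set $I$ if its off-diagonal entries there have the form $\beta_i+\beta_k$. This is automatic if $|I|\le3$.

Fix $v$, and put $I:=\{i\mid v_i=0\}$ and $w:=\mathbf 1+R|v|$. The pieces at $v$ correspond to the sign vectors $s$ with $s_k=\operatorname{sign}v_k$ for $k\notin I$, and their gradients are $(s_kw_k)_k$. Condition \Q{v} reads
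\begin{equation}\label{eq:pairQ}
\frac12\sum_{i,k}R_{ik}s_is_kd_id_k=\sum_{k=1}^ns_kw_kH_k(d,\tau)-H_N(d,\tau),\qquad\tau=\sum_{k=1}^ns_kw_kd_k.
\end{equation}
We claim that this is solvable exactly when $R_{ik}/(w_iw_k)$ is additive on $I$.

Expand both sides as polynomials in $d$ and multilinear polynomials in $(s_i)_{i\in I}$. For distinct $i,k\in I$, the coefficient of $s_is_kd_id_k$ gives $R_{ik}=w_iw_k(l_i+l_k+c)$. Here $l_i$ is the coefficient of $d_i\tau$ in $H_i$, and $c$ comes from the $\tau^2$ terms and does not depend on $i,k$. This is additivity. Conversely, let $R_{ik}=w_iw_k(\beta_i+\beta_k)$ on $I$, and put $\tau':=\sum_{k\notin I}s_kw_kd_k$. Then
\[
\sum_{i<k\text{ in }I}R_{ik}s_is_kd_id_k=\sum_{i\in I}s_iw_i\,\beta_id_i(\tau-\tau')-\sum_{i\in I}\beta_iw_i^2d_i^2.
\]
Every other term on the left of \eqref{eq:pairQ} involves at most one free sign and can be absorbed into $H_N$ or one $H_i$. This proves the claim. Taking $v=0$ gives the first assertion.

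Now let $R_{ik}=\alpha_i+\alpha_k$, and let $v\ne0$ be small. For $i\in I$ we have $w_i=a+\alpha_i\|v\|_1$, where $a:=1+\ip\alpha{|v|}\ne0$. With $u_i:=1/w_i$,
\[
\frac{R_{ik}}{w_iw_k}=\frac{u_i+u_k-2a\,u_iu_k}{\|v\|_1}.
\]
So \Q{v} holds exactly when $u_iu_k$ is additive on $I$. If $n\le4$, then $|I|\le3$ and this is automatic. If all but at most one of the $u_i$ equal $u$, then $u_iu_k=u(u_i+u_k)-u^2$ is additive.

In the remaining case, $n\ge5$ and there are distinct $i,j,k,l$ with $\alpha_i\ne\alpha_l$ and $\alpha_j\ne\alpha_k$. Choose a small $v\neq0$ with $I=\{i,j,k,l\}$. Additivity would give
\[
0=u_iu_j+u_ku_l-u_iu_k-u_ju_l=(u_i-u_l)(u_j-u_k),
\]
which is false. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{example}\label{ex:sum}
(a) \emph{Separable sums.} By Proposition \ref{prop:pair}, $f_1(u):=\|u\|_1+\frac12\|u\|_1^2$ is $\cC^2$-cone reducible at $0\in\R^2$. So is the polyhedral function $\|u\|_1$. Yet
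\[
f(v):=f_1(v_1,v_2)+|v_3|+|v_4|
\]
is not $\cC^2$-cone reducible at $0$, because $R_{12}+R_{34}\ne R_{13}+R_{24}$. This contrasts with the product rule for reducible sets \cite{Sh}.

(b) \emph{The reference point is not enough.} Let $n=5$, $\alpha=(1,1,0,0,0)$, $R_{ik}=\alpha_i+\alpha_k$ for $i\ne k$, and $R_{ii}=5$. Then \Q{0} holds, but $f$ is not $\cC^2$-cone reducible at $0$. \hfill$\diamond$
\end{example}

\subsection{Functions of two variables}
The next lemma is a small case of the theory of logarithmic vector fields of generic arrangements \cite{DK}. We include its proof.

\begin{lemma}\label{lem:five}
Let any three of $\nu_1,\dots,\nu_5\in\R^3$ be linearly independent. A quadratic map $H$ sends each plane $\nu_j^\perp$ into itself if and only if $H(d)=\ell(d)d$ for a linear form $\ell$.
\end{lemma}

\begin{proof}
If $H$ preserves the planes, the cubic map $d\times H(d)$ vanishes on the lines $\nu_i^\perp\cap\nu_j^\perp$. Each plane contains four of these lines. So the map vanishes on five planes, and hence identically. Thus $d_iH_k=d_kH_i$ for all $i,k$, which gives $H(d)=\ell(d)d$. The converse is clear.
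\end{proof}

\begin{corollary}\label{cor:five}
Let $f$ be a convex PLQ function on $\R^2$ with at most five pieces at $\bar v\in\operatorname{int}\dom f$. Then $f$ is $\cC^2$-cone reducible at $\bar v$ if and only if these pieces have distinct gradients at $\bar v$.
\end{corollary}

\begin{proof}
Necessity follows from \Q{\bar v}. Conversely, distinct gradients are distinct vertices of $\partial f(\bar v)$, so no three are collinear. This persists at nearby $v$. Complete the $\nu_j(v)$ to five vectors as in Lemma \ref{lem:five}. The linear map $H\mapsto(\ip{\nu_j}H|_{\nu_j^\perp})_j$ goes from dimension $18$ to dimension $15$ and has a kernel of dimension $3$. It is therefore onto, and \Q{v} holds. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{example}\label{ex:polygon}
Let $\vartheta_j:=2\pi j/m$, $a_j:=(\cos\vartheta_j,\sin\vartheta_j)$ and $p(v):=\max_j\ip{a_j}v$. With $c:=\cos^2(\pi/m)$, the form $b_j(v):=\ip{a_j}v^2-c\|v\|^2$ vanishes on both boundary rays of $C_j$. So for any $\beta\in\R^m$,
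\[
f(v):=\ip{a_j}v+\beta_jb_j(v)+\mu\|v\|^2\qquad(v\in C_j)
\]
is continuous. Take $\mu$ large and restrict $f$ to a small square centered at $0$. The pieces are then convex and the gradient jumps across the rays have the same sign as those of $p$, so $f$ is convex. Condition \Q{v} holds for small $v\ne0$, where there are at most two normals and they are independent.

(a) \emph{Six pieces.} Let $m=6$. For a unit vector $a$, the traces of the components of $v\mapsto H(v,\ip av)$ are affine in $a$. So under \Q{0}, the trace $2\mu-\beta_j/2$ of the $j$th quadratic part is the value at $\vartheta_j$ of a trigonometric polynomial of degree at most two. This forces $\sum_j(-1)^j\beta_j=0$. For $\beta=(1,0,\dots,0)$, the function $f$ is therefore not $\cC^2$-cone reducible at $0$, and the number five in Corollary \ref{cor:five} is optimal. Formula \eqref{eq:ker} still holds for $r=f^*$ at $\bar v=0$, by Theorem \ref{thm:SHN} and $\para\partial f(0)=\R^2$.

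(b) \emph{Reducible in $\cC^{2,1}$ but not in $\cC^3$.} Let $m=11$ and $\beta_j=\cos\vartheta_j$. Then \Q{0} holds with the map $(\tau^2-c\|v\|^2,0,-\mu\|v\|^2)$, so $f$ is $\cC^{2,1}$-cone reducible at $0$.

Suppose there is a $\cC^3$ straightening $h=\mathrm{id}+H_2+H_3+o(\|\cdot\|^3)$, with $H_i$ homogeneous of degree $i$. After the shear $\tau\mapsto\tau+\mu\|v\|^2$ we may compute with $\mu=0$. By the proof of Lemma \ref{lem:nec}, $H_2$ solves \eqref{eq:Q}. By Lemma \ref{lem:five},
\[
H_2(y)=(\tau^2-c\|v\|^2,0,0)+\ell(y)y,\qquad y=(v,\tau).
\]
Replacing $h$ by $(1-\ell)h$, we may assume $\ell=0$. As in Lemma \ref{lem:nec}, $\ip{\nu_j}{h(tv,f_j(tv))}=0$ for $v\in\operatorname{int}C_j$ and small $t>0$. The coefficient of $t^3$ gives
\[
2\beta_j^2\ip{a_j}v\,b_j(v)+\big\langle(a_j,-1),H_3(v,\ip{a_j}v)\big\rangle=0,
\]
and this extends to all $v\in\R^2$. At $v=(1,0)$ it says that $2\cos^5\vartheta$ agrees with a trigonometric polynomial of degree at most four at eleven angles. But a nonzero trigonometric polynomial of degree five has at most ten zeros. \hfill$\diamond$
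\end{example}

\begin{example}[Cubic pieces]\label{ex:cubic}
The convex function $\|v\|_1^3$ on $\R^2$ has polynomial pieces on the four quadrants. It satisfies \eqref{eq:Q}, with Hessians evaluated at the point, everywhere: at $0$ take $H=0$, and elsewhere the normals are independent. It is not $\cC^2$-cone reducible at $0$, since its epigraph has a half-space as tangent cone there and has edges arbitrarily close by. \hfill$\diamond$
\end{example}

\section{Lower bounds for PLQ penalties as regularizers}\label{sec:hard}

We return to \eqref{eq:LS} with $r=\tpb\circ M$. By \cite[Corollary 11.33]{RW},
\begin{equation}\label{eq:conj}
r^*(v)=\min\big\{\tfrac12\ip y{By}\ \big|\ y\in\pol,\ M^Ty=v\big\}.
\end{equation}
With $\pol^\infty$ the recession cone of $\pol$, the compactness qualification of \cite{SHN} is
\begin{equation}\label{eq:CQ}
\pol^\infty\cap\ker B\cap\ker M^T=\{0\}.
\end{equation}

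\subsection{Where the first-order theory applies}

\begin{proposition}\label{prop:BM}
Fix $B$ and $M$ with $\rank M\ge2$. The following are equivalent:
\begin{itemize}
\item[(a)] $\ker M^T\subseteq\ker B$.
\item[(b)] For every nonempty polyhedron $\pol$, $r^*$ is $\cC^2$-cone reducible on its domain.
\item[(c)] For every nonempty polytope $\pol$, formula \eqref{eq:ker} holds on $\gph\partial r$.
\end{itemize}
\end{proposition}

\begin{proof}
Under (a), $\ip y{By}$ depends only on $M^Ty$. So $r^*$ is a quadratic form restricted to the polyhedron $M^T\pol$, and a shear makes its epigraph polyhedral. This gives (b), and (b) implies (c) by Theorem \ref{thm:SHN}.

Suppose (a) fails, and pick $y_0\in\ker M^T$ with $\ip{y_0}{By_0}=1$. Pick $y_1,y_2$ such that $v_i:=M^Ty_i$ are independent. Subtracting multiples of $y_0$, we may assume $\ip{y_i}{By_0}=0$ for $i=1,2$. Let
\[
\pol:=\{ty_0+u_1y_1+u_2y_2\mid\|u\|_\infty\le t\le1\}.
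\]
By \eqref{eq:conj}, $r^*(u_1v_1+u_2v_2)$ is $\frac12\|u\|_\infty^2$ plus a quadratic form for $\|u\|_\infty\le1$, and $r^*=+\infty$ elsewhere. Hence $\partial r^*(0)=\{v_1,v_2\}^\perp$.

Choose $w$ with $\ip w{v_1}=1$ and $\ip w{v_2}=-1$. At $v_\varepsilon:=\varepsilon(v_1+v_2)$ we have $w\in\para\partial r^*(v_\varepsilon)$, and there are $x_\varepsilon\in\partial r^*(v_\varepsilon)$ with $x_\varepsilon\to0$ as $\varepsilon\downarrow0$. Theorem \ref{thm:SHN} and outer semicontinuity give $w\in\ker\partial^2r(0|0)$. Since $w\notin\para\partial r^*(0)$, (c) fails.
\end{proof}

\subsection{Hardness of Lipschitz stability}
Let $\mathcal I$ be a family of sets covering $\{1,\dots,n\}$, where $n\ge2$. Consider the exclusive LASSO regularizer \cite{ZJH}
\begin{equation}\label{eq:excl}
r(x):=\frac12\sum_{I\in\mathcal I}\|x_I\|_1^2.
\end{equation}
It has the form \eqref{eq:pen}, with
\[
\pol=\{y=(z_I,t_I)_{I}\mid\|z_I\|_\infty\le t_I\},\qquad\ip y{By}=\sum_It_I^2,\qquad Mx=(x_I,0)_I,
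\]
and \eqref{eq:CQ} holds. For a vector $a$ of positive integers, let $\bar A$ have the rows $a_{i+1}e_i-a_ie_{i+1}$, $1\le i<n$, so that $\ker\bar A=\R a$. Put $\bar b=0$ and $\bar\lambda=1$. The unique solution is $\bar x=0$, and $\partial r^*(\bar v)=\{0\}$, so \eqref{eq:FO} holds.

Call $s\in\{\pm1\}^n$ \emph{balanced} if $\sum_{i\in I}s_ia_i=0$ for all $I\in\mathcal I$.

\begin{lemma}\label{lem:bal}
If there is no balanced vector, then $S$ is single-valued and Lipschitz around $(\bar A,0,1)$. If there is one, then $S(\bar A,b,1)$ contains a nontrivial segment for some $b$ arbitrarily close to $0$.
\end{lemma}

\begin{proof}
Put $s^I:=\sum_{i\in I}s_ie_i$. On the orthant with sign vector $s$, the function $\frac1{2\lambda}\|Ax-b\|^2+r(x)$ has Hessian
\[
\lambda^{-1}A^TA+\sum_Is^I(s^I)^T.
\]
At $(\bar A,1)$ this matrix is singular exactly when $s$ is balanced. If no $s$ is balanced, all these Hessians are $\succeq\mu I$ for some $\mu>0$ and all $(A,\lambda)$ near $(\bar A,1)$. The function is convex, so it is then $\mu$-strongly convex. Solutions $x,x'$ for two nearby data sets therefore satisfy
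\[
\mu\|x-x'\|\le\big\|\lambda^{-1}A^T(Ax'-b)-(\lambda')^{-1}(A')^T(A'x'-b')\big\|.
\]
Taking the primed data to be $(\bar A,0,1)$ shows that the solutions are locally bounded. The same inequality then gives the Lipschitz property.

Now let $s$ be balanced. For small $|t|$, the point $s+ta$ lies in the open orthant of $s$, and $\nabla r(s+ta)=\sum_I|I|s^I$. This vector is orthogonal to $a$, so it equals $\bar A^Tz$ for some $z$. Hence $\varepsilon(s+ta)\in S(\bar A,\varepsilon(\bar As+z),1)$ for all $\varepsilon>0$ and all small $|t|$.
\end{proof}

In the next two theorems, all data are rational and $\pol$ is given by linear inequalities.

\begin{theorem}\label{thm:hard}
Given $(\pol,B,M,\bar A,\bar b,\bar\lambda)$, it is coNP-complete to decide whether $b\mapsto S(\bar A,b,\bar\lambda)$ is single-valued and Lipschitz around $\bar b$. Hardness holds on instances with a unique solution, $\dim\ker\bar A=1$, \eqref{eq:FO} and \eqref{eq:CQ}, under either of the following restrictions:
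\begin{itemize}
\item[(a)] $r=\frac12\|\cdot\|_1^2$ and $B$ has rank one;
\item[(b)] all entries of the data lie in $\{0,\pm1\}$.
\end{itemize}
On the same instances it is coNP-hard to decide whether $S$ is single-valued and Lipschitz around $(\bar A,\bar b,\bar\lambda)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bal}, hardness follows once the existence of a balanced vector is NP-hard. For (a), let $\mathcal I$ consist of the single set $\{1,\dots,n\}$. This is the NP-complete problem \textsc{Partition} \cite{GJ}. For (b), take $a=\mathbf 1$ and sets of size four. This is positive 2-in-4 satisfiability, which is NP-complete by Schaefer's dichotomy theorem \cite{Sch}. Repeated variables in a clause can be avoided, because the two sets $\{i,k_1,k_2,k_3\}$ and $\{i',k_1,k_2,k_3\}$, with new indices $k_1,k_2,k_3$, express $s_i=s_{i'}$.

It remains to prove membership in coNP. By the PLQ chain rule \cite[Exercise 10.22]{RW}, $x\in S(\bar A,b,\bar\lambda)$ if and only if some $y\in\pol$ satisfies
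\[
\bar A^T(\bar Ax-b)+\bar\lambda M^Ty=0,\qquad Mx-By\in N_\pol(y).
\]
So the graph of $S(\bar A,\cdot,\bar\lambda)$ is a union of polyhedra $\Lambda_E$, one for each set $E$ of inequalities of $\pol$ that are required to be tight and allowed to carry a multiplier. Each $\Lambda_E$ is the projection of a linear system of polynomial size.

If $M^T\pol$ misses $\rge\bar A^T$, which linear programming detects, there are no solutions and the answer is no. Otherwise the objective is bounded below for every $b$, and a solution exists \cite[Corollary 11.16]{RW}. If it is unique for all $b$ near $\bar b$, the solution map is piecewise affine there, hence Lipschitz.

In this case, then, the answer is no exactly when, for some $E$ and $E'$, the polyhedron
\[
\{(b,x,x')\mid(b,x)\in\Lambda_E,\ (b,x')\in\Lambda_{E'}\}
\]
contains both a point with $b=\bar b$ and a point with $x\ne x'$. Necessity holds because there are finitely many pairs and projections of polyhedra are closed. For sufficiency, join the two points by a segment. The certificate $(E,E')$ is verified by linear programming.
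\end{proof}

\begin{remark}\label{rem:corr}
Theorem 5.12 of \cite{SHN}, in the version of June 2026, asserts \eqref{eq:ker} for all regularizers \eqref{eq:pen} that satisfy \eqref{eq:CQ}. Since polytopes satisfy \eqref{eq:CQ}, Proposition \ref{prop:BM} shows that this is false. The proof there omits the term $By$ from $\partial\tpb^*(y)=By+N_\pol(y)$ before intersecting with $\rge M$.

Theorem 5.13 of \cite{SHN} states a condition as necessary and sufficient for Lipschitz stability. For $r=\frac12\|\cdot\|_1^2$ and $\bar b=0$, that condition reads $\ker\bar A=\{0\}$. Lemma \ref{lem:bal} with $a=(1,2)$ shows that it is not necessary. These examples do not affect the cases where $M$ is surjective or $B=0$, which fall under Proposition \ref{prop:BM}(a).
\end{remark}

\subsection{Hardness of cone reducibility}
The test in Theorem \ref{thm:main} runs over all pieces, and a function of the form \eqref{eq:conj} can have exponentially many. The last result shows that no polynomial-time test exists unless $\mathrm P=\mathrm{NP}$. It adapts the reduction of \textsc{Partition} to norm maximization by Mangasarian and Shiau \cite{MS}.

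\begin{theorem}\label{thm:hardred}
Given $(\pol,B,M)$ with $0\in\pol$, it is coNP-hard to decide whether $(\tpb\circ M)^*$ is $\cC^2$-cone reducible at $0$, even if $B$ has rank one.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_n$ be positive integers with $n\ge2$, and put $c:=n-1/\max_ia_i$. Let $\pol$ consist of all $y=(v_0,v,w,t)$ with
\[
-w\le v\le w\le v_0\mathbf 1,\qquad\ip av=0,\qquad t\ge\ip{\mathbf 1}w,\qquad t\ge cv_0.
\]
Let $M^Ty=(v_0,v)$ and $\ip y{By}=t^2$. By \eqref{eq:conj},
\[
r^*(v_0,v)=\tfrac12\max\{cv_0,\|v\|_1\}^2\quad\text{on}\quad\dom r^*=\{\|v\|_\infty\le v_0,\ \ip av=0\}.
\]
A vertex of $\{v\in[-1,1]^n\mid\ip av=0\}$ has at most one coordinate $v_i\ne\pm1$, and then $a_iv_i$ is an integer. So if no $s\in\{\pm1\}^n$ is orthogonal to $a$, then $\|v\|_1\le cv_0$ on $\dom r^*$. In that case $r^*$ is a quadratic form on a polyhedron, and it is $\cC^2$-cone reducible.

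If such an $s$ exists, then $r^*$ equals $\frac12c^2v_0^2$ on its domain near $(1,0)$, but not at $(1,s)$. Being homogeneous of degree two, $r^*$ has at least two pieces at the origin, and all of them have gradient zero there. So \Q{0} fails, and $r^*$ is not $\cC^2$-cone reducible at $0$.
\end{proof}

\section{Final Remarks}\label{sec:final}

Among convex PLQ functions, $\cC^2$-cone reducibility is decided by pointwise second-order data on a neighborhood. For PLQ penalties composed with linear maps, the first-order theory of \cite{CHNS,SHN} applies whenever $\ker M^T\subseteq\ker B$. A rank-one matrix $B$ that violates this inclusion can already make Lipschitz stability coNP-hard to decide.

We leave two questions open.
\begin{itemize}
\item[i)] Theorem \ref{thm:hardred} gives only a lower bound. Does the recognition of reducible conjugates in the class \eqref{eq:pen} belong to coNP?
\item[ii)] The construction in Section \ref{sec:char} uses that the pieces meet along polyhedra. What replaces Theorem \ref{thm:main} for a maximum of convex quadratic functions?
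\end{itemize}

\end{document}
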